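# Efficient allocation from collective revealed preferences, and the inequality it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner posts prices for $n$ goods to consumers with fixed budgets and unknown concave utilities. It observes aggregate demand and seeks an efficient allocation through a lottery over prices. We determine exactly which distributions of real income it can attain. If the distribution has a non-increasing density, $O(n\log n)$ observations suffice at any fixed accuracy, in every market. If its distribution function is not concave, $2^{\Omega(n)}$ observations are necessary, even at a constant accuracy. Hence the most equal tractable distribution is uniform between zero and twice the mean, and the threshold for the Gini coefficient is exactly $1/3$. As applications, aggregate demand suffices to approach the optimal fraction $\mathrm e^{-1/\mathrm e}$ of the maximum Nash welfare, while an approximate Walrasian equilibrium of a Fisher market requires exponentially many observations.

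## 1 Introduction

Prices are attractive as an allocation device because they need little information. An operator who shares bandwidth, electricity or computing time can post a price for each resource and read off the total quantity requested. No user has to disclose a utility function.

Zhang, Guo, Wang and Ye (2026) proposed a way to turn such data into a fair allocation. They fit a surrogate market of simple artificial consumers, called androids, to the aggregate demand. They then post its equilibrium price and ration the resulting orders. Their theorems bound the prediction error, while the quality of the allocation is supported by experiments. This leaves a basic question: **Which efficient allocations can be reached from a moderate number of aggregate observations, when nothing is known about the utilities?**

### 1.1 Motivation and our approach

The natural target is a Walrasian equilibrium at the given budgets. For homothetic agents it solves a convex program (Eisenberg, 1961). For general concave utilities it is PPAD-hard to compute, even when the utilities are known (Chen and Teng, 2009).

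The planner, however, has a second instrument. Posting $p/s$ instead of $p$ has the same effect as multiplying a consumer's budget by $s$. If each consumer draws $s$ from a common lottery and the market clears, the outcome is still efficient, and it is envy-free before the draw. The cost is inequality after the draw. We ask how much of this inequality is needed to make the problem tractable.

### 1.2 Contributions

The answer is a sharp dichotomy.

1. **Non-increasing income densities are attainable** (Theorem 5.1). A surrogate market of Cobb-Douglas androids attains any such law with mean one and bounded support. It uses $O(n\epsilon^{-4}\log n)$ observations, whatever the number of agents and their utilities.

2. **Nothing outside their closure is attainable** (Theorem 5.2). This is the main result. A planner that wants an income law bounded away from this family needs $2^{\Omega(n)}$ observations. The bound is unconditional and holds at a constant accuracy. The planner may randomize, observe individual demands, and choose the income law after seeing the data.

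3. **The threshold for the Gini coefficient is $1/3$** (Corollary 5.2). A coefficient of $1/3+\delta$ takes nearly linearly many observations, and $1/3-\delta$ takes exponentially many. Guaranteeing any fixed positive minimum income also takes exponentially many.

4. **Fair allocation has an optimal guarantee** (Corollary 5.4). Averaging the lottery gives a deterministic allocation with at least $(1-\epsilon)\mathrm e^{-1/\mathrm e}$ of the maximum Nash welfare. No rule based on demand data has a better constant.

Unlike the method of Zhang et al., our algorithm chooses the prices that it observes. The lower bound covers both chosen and historical prices.

## 2 Related literature

### 2.1 Income distributions and aggregate demand

Individual rationality barely restricts excess demand (Sonnenschein, 1973; Mantel, 1974; Debreu, 1974), even when relative incomes are fixed (Kirman and Koch, 1986). In contrast, Hildenbrand (1983) showed that mean demand obeys the law of demand when income is independent of preferences and has a non-increasing density.

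Nguyen, Teytelboym and Vardi (2025) introduced competitive equilibrium from random incomes as an allocation mechanism. Nguyen (2026) studies uniform budgets, proving efficiency, envy-freeness, uniqueness and a quantitative law of demand. The uniform lottery on $[0,2]$ also appears in Bell and Cover (1980).

Theorem 5.1 is an algorithmic form of Hildenbrand's idea. Its key step is related to the observation of Waugh (1944) that consumers gain from fluctuating prices. Our main contribution is the converse: Hildenbrand's condition is necessary for any subexponential planner.

### 2.2 Market equilibrium and fair allocation

Demand queries suffice for quasilinear markets (Paes Leme and Wong, 2020) and under gross substitutability (Bei, Garg and Hoefer, 2019). Papadimitriou and Yannakakis (2010) ruled out polynomial price adjustment in general exchange economies.

For Fisher markets, Garg, Tao and Végh (2025) proved that every equilibrium has at least $\mathrm e^{-1/\mathrm e}$ of the maximum Nash welfare, and that this is tight. They also showed that maximizing Nash welfare gives each agent half of her optimal utility at suitable prices. Deligkas, Fearnley, Hollender and Melissourgos (2026) proved that equilibrium with $(1-\delta)$-optimal bundles is PPAD-hard for a constant $\delta$, assuming the PCP-for-PPAD conjecture. Corollary 5.3 is an unconditional counterpart for demand queries and general concave utilities. We know of no earlier result that locates the boundary of tractability among income distributions.

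### 2.3 Techniques

Exponential query bounds for fixed points are due to Hirsch, Papadimitriou and Vavasis (1989), Babichenko (2016) and Rubinstein (2016). We need hard maps with stronger derivative bounds, so Appendix B adapts their path construction. The path is hidden by a standard random-embedding argument, as in Carmon, Duchi, Hinder and Sidford (2020). Like Sandomirskiy and Ushchev (2024), we work with logarithms of expenditure functions. Our price update is a smoothed form of the mixture update of Helmbold, Schapire, Singer and Warmuth (1997).

## 3 Preliminaries

**Notations.** We write $\Delta_n$ for the simplex, $\mathbf 1$ for the all-ones vector and $\mathbf e_j$ for a basis vector. A law on $[0,\infty)$ is identified with its distribution function.

Let $\mathscr P$ be the set of laws with mean at most one. It is compact under weak convergence. Let $\mathscr C\subset\mathscr P$ be the closed subset of laws whose distribution function is concave on $[0,\infty)$. These have a non-increasing density on $(0,\infty)$ and possibly an atom at zero.

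The Gini coefficient of a law is $1-\mathbb E\min(S,S')/\mathbb ES$, where $S,S'$ are independent draws. Throughout, $U$ is uniform on $[0,2]$. Its Gini coefficient is $1/3$.

### 3.1 Problem setting

**Real market.** There are $n\ge2$ divisible goods in unit supply. Agent $i$ has wealth $w_i>0$, with $\sum_iw_i=1$. Her utility $u_i:\mathbb R^n_+\to\mathbb R_+$ is continuous, concave, nondecreasing and locally non-satiated. For positive prices, let
$$v_i(p,w)=\max\{u_i(x):\langle p,x\rangle\le w\},\qquad e_i(p,u)=\min\{\langle p,x\rangle:u_i(x)\ge u\}.$$
The expenditure function $e_i$ is concave in $p$. The demand $x_i(q)$ attains $v_i(q,w_i)$, with fixed tie-breaking, and $d(q)=\sum_ix_i(q)$.

**Revealed preferences.** A *planner* posts positive price vectors one at a time and observes $d$ at each. It may adapt and randomize, and its computation is unrestricted.

**Price lotteries.** The planner returns a distribution $\mu$ on the vectors it has posted. Agent $i$ receives $X_i=x_i(q)$ with $q\sim\mu$. One can view $i$ as a continuum of identical consumers who draw their prices separately, so that total consumption is $\sum_i\mathbb EX_i$. Every price lottery is envy-free before the draw, since $u_i(X_i)\ge u_i\big((w_i/w_k)X_k\big)$ for each $q$.

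### 3.2 Real incomes and efficiency

A random allocation $X=(X_i)$ is *feasible* if $\sum_i\mathbb EX_i\le\mathbf 1$. In that case,
$$\sum_i\mathbb E\,e_i(p,u_i(X_i))\le\sum_i\mathbb E\langle p,X_i\rangle\le1\qquad\text{for every }p\in\operatorname{int}\Delta_n.\tag{1}$$

**Definition 1.** Fix $p\in\operatorname{int}\Delta_n$. The *real income* of agent $i$ is
$$S_i=e_i(p,u_i(X_i))/w_i.$$
The *income law* is the law of $S_I$, where $I$ is independent of $X$ and equals $i$ with probability $w_i$. The allocation is *$\epsilon$-efficient at $p$* if it is feasible and $\sum_iw_i\mathbb ES_i\ge1-\epsilon$.

This is the coefficient of resource utilization of Debreu (1951). If $X$ is $\epsilon$-efficient, no allocation that leaves every consumer as well off fits into less than $1-\epsilon$ times the supply. Conversely, suppose that no such allocation fits into $(1-\epsilon/2)\mathbf 1$. Then a separating hyperplane, mixed slightly with $\mathbf 1/n$, gives a price at which a feasible $X$ is $\epsilon$-efficient.

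A Walrasian equilibrium with positive prices has $\epsilon=0$ and $S_i\equiv1$.

## 4 Allocation by a surrogate market

A Cobb-Douglas android spends fixed shares $\gamma\in\Delta_n$ of its wealth. A market of such androids clears at the wealth-weighted average of their shares. In each round, the algorithm posts this price at several income levels. It then adds an android that imitates the observed spending and transfers a fraction $\eta$ of all surrogate wealth to it.

> **Algorithm 1.**
>
> *Input:* $\epsilon\in(0,1)$ and a mean-one law $F$ with a non-increasing density on $[0,\bar s]$.
>
> Set $\kappa=\epsilon/5$, $\eta=\kappa^2/n$, $T=\lceil n\kappa^{-3}\log n\rceil$, $M=\lceil\bar s/\kappa\rceil$, $s_k=F^{-1}(k/M)$ and $p_1=\mathbf 1/n$.
>
> For $t=1,\dots,T$:
> 1. Post $q_{tk}=p_t/((1-\epsilon)s_k)$ for $k=1,\dots,M$, and set $D_t=\frac1M\sum_kd(q_{tk})$.
> 2. Add the android $\gamma_t=(1-\kappa)\operatorname{diag}(p_t)D_t/\langle p_t,D_t\rangle+\kappa\mathbf 1/n$.
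> 3. Set $p_{t+1}=(1-\eta)p_t+\eta\gamma_t$.
>
> *Output:* the uniform lottery on the $q_{tk}$, and $\bar p=\frac1T\sum_tp_t$.

The analysis requires neither that the prices converge nor that the androids predict demand well.

## 5 Performance guarantees

### 5.1 Attainable income distributions

**Theorem 5.1 (Upper bound).** Algorithm 1 posts $O(\bar s\,n\epsilon^{-4}\log n)$ prices and returns a feasible lottery. At $\bar p$, the real income of every agent stochastically dominates $(1-\epsilon)S$, where $S\sim F$. Consequently, the lottery is $\epsilon$-efficient at $\bar p$, and its income law is within Wasserstein-1 distance $2\epsilon$ of $F$.

**Theorem 5.2 (Lower bound).** Let $\mathscr K\subset\mathscr P$ be closed and disjoint from $\mathscr C$. There are $\epsilon,c>0$ and an integer $B$ such that the following holds for every large multiple $n$ of $2B$.

For every planner that posts at most $\mathrm e^{cn}$ prices, there is a market with $n$ goods and at most $4n$ agents in which
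$$\mathbb P\big[\text{at some }p,\text{ the returned lottery is }\epsilon\text{-efficient with income law in }\mathscr K\big]\le\mathrm e^{-cn}.$$
This remains true if the planner knows the wealths and observes every individual demand $x_i(q)$.

The proof runs as follows. One group of consumers encodes a hard fixed-point problem, but rationality forces them to add a stabilizing substitution effect. If the income law is not concave, a second group has upward-sloping mean demand and can cancel this effect. By compactness, finitely many such markets, placed side by side, cover every law in $\mathscr K$.

Call a mean-one law $F$ *attainable* if the following holds for every $\epsilon>0$. Some planner posts polynomially many prices in $n$ and, in every market, returns with probability at least $1/2$ an $\epsilon$-efficient lottery whose income law is within Lévy distance $\epsilon$ of $F$.

**Corollary 5.1 (Dichotomy).** A mean-one law is attainable if and only if its distribution function is concave on $[0,\infty)$.

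**Corollary 5.2 (The Gini threshold).** Fix $\delta\in(0,1/3)$.

1. With $O(n\delta^{-4}\log n)$ observations, a planner can find a $\delta$-efficient lottery with Gini coefficient at most $1/3+\delta$.
2. For some $\epsilon>0$, finding an $\epsilon$-efficient lottery with Gini coefficient at most $1/3-\delta$ requires $2^{\Omega(n)}$ observations. The same holds if the requirement is instead that all real incomes be at least $\delta$.

Here and below, exponential lower bounds are meant in the sense of Theorem 5.2.

### 5.2 Walrasian equilibria and fair allocations

**Corollary 5.3 (Approximate equilibrium).** For some absolute $\epsilon>0$, it takes $2^{\Omega(n)}$ observations to find prices $p$ that admit bundles with
$$\langle p,x_i\rangle\le w_i,\qquad u_i(x_i)\ge(1-\epsilon)v_i(p,w_i),\qquad\Big\|\sum_ix_i-\mathbf 1\Big\|_\infty\le\epsilon.$$

The welfare guarantee of an equilibrium can nevertheless be obtained quickly.

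**Corollary 5.4 (Fair allocation).** Run Algorithm 1 with the law of $U$, and let $\bar x_i=\mathbb EX_i$. This allocation is feasible and has the following properties for every feasible allocation $(y_i)$.

1. $\prod_iu_i(\bar x_i)^{w_i}\ge(1-\epsilon)\,\mathrm e^{-1/\mathrm e}\prod_iu_i(y_i)^{w_i}$. No rule based on demand data, individual or aggregate, guarantees a constant larger than $\mathrm e^{-1/\mathrm e}$.
2. $\sum_iw_iu_i(y_i)/u_i(\bar x_i)\le2/(1-\epsilon)$. For utilities homogeneous of degree one, the bound is $1/(1-\epsilon)$, which is proportional fairness up to $\epsilon$.
3. $u_i(\bar x_i)\ge\frac34(1-\epsilon)v_i(\bar p,w_i)$ for every $i$, and $\sum_i(\langle\bar p,\bar x_i\rangle-w_i)^+\le\epsilon$.

Each agent can compute $\bar x_i$ from her own past orders. The efficiency statement in Theorem 5.1 concerns the lottery, and is not claimed for this average.

## 6 Conclusion

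Hildenbrand's condition describes exactly the income distributions under which anonymous posted prices can find an efficient allocation quickly. The most equal of these has Gini coefficient $1/3$.

Two questions remain. The accuracy in Theorem 5.2 is a small constant obtained by compactness, so the quantitative trade-off between waste and inequality is unknown. It is also open whether nonlinear or personalized prices can lower the threshold.

## Roadmap of the appendix

Appendix A proves the positive results. Appendix B constructs hard fixed-point problems, and Appendix C embeds them in markets. Appendix D completes the lower bound and derives the remaining corollaries.

## A Proof of the positive results

### A.1 Proof of Theorem 5.1

**Feasibility.** Budgets are exhausted, so $\omega:=\langle p_t,D_t\rangle=(1-\epsilon)\frac1M\sum_ks_k$ does not depend on $t$. Since $F^{-1}$ is increasing with integral one,
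$$\omega\le(1-\epsilon)(1+\bar s/M)\le(1-\epsilon)(1+\kappa).$$
By induction, $p_t\in\Delta_n$ and $p_{tj}\ge\kappa/n$. Hence $D_{tj}/\omega\le n/\kappa$.

Fix a good $j$ and let $a_t=\eta(1-\kappa)D_{tj}/\omega\in[0,\kappa]$. Then $p_{t+1,j}\ge p_{tj}(1-\eta)(1+a_t)$. We use $\log(1+a_t)\ge(1-\kappa)a_t$ and $\log(1-\eta)\ge-\eta/(1-\kappa)$ to get
$$\log n\ge\log\frac{p_{T+1,j}}{p_{1j}}\ge\frac{(1-\kappa)^2\eta}{\omega}\sum_tD_{tj}-\frac{T\eta}{1-\kappa}.$$
As $\log n\le\kappa\eta T$, this gives
$$\frac1T\sum_tD_{tj}\le\frac{\omega(1+\kappa)}{(1-\kappa)^3}\le\frac{1-\epsilon}{(1-\kappa)^5}\le1.$$

**Real incomes.** Fix $i$ and $s>0$. Put $w=(1-\epsilon)w_i$ and $u=v_i(\bar p,ws)$. Local non-satiation gives $e_i(\bar p,u)=ws$.

At $q_{tk}$ the agent has utility $v_i(p_t,ws_k)$. This is below $u$ only if $s_k<e_i(p_t,u)/w$. For any $y$, at most a fraction $F(y)$ of the $s_k$ lie below $y$. Therefore
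$$\mathbb P[S_i<(1-\epsilon)s]\le\mathbb P[u_i(X_i)<u]\le\frac1T\sum_tF\Big(\frac{e_i(p_t,u)}w\Big)\le F\Big(\frac{e_i(\bar p,u)}w\Big)=F(s).$$
The third inequality is Jensen's: $F$ is concave and nondecreasing, and $e_i(\cdot,u)$ is concave.

This proves the dominance, and hence $\epsilon$-efficiency. By (1), the income law has mean at most one. It is therefore within Wasserstein distance $\epsilon$ of the law of $(1-\epsilon)S$, which is within $\epsilon$ of $F$. ∎

### A.2 Proof of Corollary 5.4

Take a bundle $y$ and let $z=\langle\bar p,y\rangle/w_i$. Concavity and $u_i(0)\ge0$ give $v_i(\bar p,w_is)\ge\min(1,s/z)u_i(y)$. Since $u_i(X_i)=v_i(\bar p,w_iS_i)$, Theorem 5.1 yields
$$u_i(\bar x_i)\ge\mathbb Eu_i(X_i)\ge(1-\epsilon)\phi(z)u_i(y),\qquad\phi(z)=\mathbb E\min(1,U/z)=\begin{cases}1-z/4,&z\le2,\\1/z,&z\ge2.\end{cases}$$

We have $\log\phi(z)\ge-z/\mathrm e$. For $z\ge2$ this is $\log z\le z/\mathrm e$, and on $[0,2]$ it follows from the endpoints by concavity. Also $1/\phi(z)\le1+z$. A feasible $(y_i)$ has $\sum_iw_iz_i\le1$, which proves the general bounds in parts 1 and 2.

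For homogeneous utilities, use instead $u_i(\bar x_i)\ge(1-\epsilon)v_i(\bar p,w_i)$ and $u_i(y_i)\le z_iv_i(\bar p,w_i)$.

Part 3 follows from $\phi(1)=3/4$, from $\langle\bar p,\bar x_i\rangle\ge w_i\mathbb ES_i\ge(1-\epsilon)w_i$, and from (1).

For optimality we adapt the tight example of Garg, Tao and Végh. Take $m$ agents with equal wealth who value only one good. A uniformly random set $A$ of $k=\lceil m/\mathrm e\rceil$ agents has utility $x$, and the others have utility $x^\tau$ with $0<\tau<1$. Demands do not depend on $A$.

The Nash welfare of a feasible allocation is at most $(\sum_{i\in A}x_i/k)^{k/m}$. For any rule based on demands, Jensen's inequality bounds its expectation by $m^{-k/m}$. The optimum tends to $k^{-k/m}$ as $\tau\to0$. The ratio $(k/m)^{k/m}$ tends to $\mathrm e^{-1/\mathrm e}$. ∎

## B A hard family of fixed-point problems

Let $Q=[-1,1]^N$, and write $|\xi|=\frac1N\|\xi\|_1$ for $\xi\in\mathbb R^N$. Call a smooth map $f:\mathbb R^N\to Q$ *diffuse* if, on $Q$,
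$$|\partial_kf_j|\le C_0/N,\qquad|\partial_k\partial_lf_j|\le C_0/N^2\qquad\text{for all }j,k,l.\tag{2}$$

**Lemma B.1.** There are absolute constants $C_0\ge1$ and $c_0\in(0,1)$ such that, for large $N$, some random diffuse map $f$ has the following property. Suppose an algorithm adaptively queries $f$ and its Jacobian at no more than $\mathrm e^{c_0N}$ points of $Q$. With probability at least $1-\mathrm e^{-c_0N}$, every queried point satisfies $|f(\xi)-\xi|>c_0$.

*Proof.* Set $\theta=1/100$, $\gamma=\theta^2/128$, $c_0=\gamma^2/8$ and $L=\lceil\mathrm e^{c_0N}\rceil$.

**Step 1: a map on $\mathbb R^{L+1}$.** Index the coordinates by $0,\dots,L$. For $t\in[0,L]$, let $\Gamma(t)_a=(1-|t-a|)^+$. Extend $\Gamma$ by $\mathbf e_0$ to the left and by $\mathbf e_L$ to the right.

Let $\mathcal X$ be the set of nonnegative vectors supported on two consecutive indices. Every nonzero $z\in\mathcal X$ is uniquely $r\Gamma(t)$, with $r=\|z\|_1$ and $t\in[0,L]$. Define
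$$R(y)_a=\Big(y_a-\max\big\{\theta,\max_{|b-a|\ge2}y_b\big\}\Big)^+,$$
$$\Psi(r\Gamma(t))=4(1-r)^+\mathbf e_0+4\min(r,1)\,\Gamma(t+\sigma(r)),$$
where $\sigma(r)$ is $2r-3$ clipped to $[-1,1]$. Two coordinates of $R(y)$ at distance at least two cannot both be positive, so $R(y)\in\mathcal X$. Put $\Phi=\Psi\circ R$. Its values are nonnegative and sum to $4$.

The map $\Phi$ is Lipschitz in $\ell_\infty$ with an absolute constant. Indeed, $R$ is 2-Lipschitz and has at most two nonzero coordinates. On each cone spanned by $\mathbf e_a,\mathbf e_{a+1}$, the partial derivatives of $t$ are at most $1/r$ in size, so those of $\Psi$ are bounded. Finally, any $z,z'\in\mathcal X$ are joined within these cones, through $\min(z,z')$, by a path of $\ell_1$-length $\|z-z'\|_1$.

**Step 2: its approximate fixed points.** We claim that
$$\|\Phi(y)-y\|_\infty\le\theta\quad\Longrightarrow\quad y_L>\theta.\tag{3}$$
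Suppose the premise holds and $y_L\le\theta$. Write $z=R(y)=r\Gamma(t)$. Since $z_L=0$, we may take $t\le L-1$.

If $r\ge1$, then $\Phi(y)=4\Gamma(t+\sigma(r))$ is supported on two consecutive indices, and $y\le\theta$ elsewhere. Thus $z=(y-\theta\mathbf 1)^+$ and $\|z-\Phi(y)\|_1\le4\theta$. It follows that $|r-4|\le4\theta$ and $\sigma(r)=1$. But $\|\Gamma(t)-\Gamma(t+1)\|_1\ge1$, so $\|z-\Phi(y)\|_1\ge4-4\theta$, a contradiction.

If $r<1$, then $\Phi(y)_a=4z_{a+1}$ for $1\le a<L$. If the largest index $a$ in the support of $z$ were positive, we would get $y_a\le\theta$ and hence $z_a=0$. So $z=r\mathbf e_0$ and $\Phi(y)=4\mathbf e_0$. Then $z_0\ge4-2\theta>1$, again a contradiction.

**Step 3: smoothing.** Let $\tilde\Phi(y)=\mathbb E\Phi(y+W)$. The coordinates of $W$ are independent, with a fixed smooth density supported in $(-\theta/2,\theta/2)$. Choose the support small enough that $\|\tilde\Phi-\Phi\|_\infty\le\theta/3$.

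The values of $\tilde\Phi$ are nonnegative and sum to $4$. Each first or second partial derivative is bounded in $\ell_1$ by an absolute constant. The definitions of $R$ and $\Psi$ also give two locality properties:

- (a) On the set $\{y_a<\theta/2\}$, the map $\tilde\Phi$ does not depend on $y_a$.
- (b) If $y_b<\theta/2$ for all $b\ge k$, then $\tilde\Phi(y)$ is supported on $\{0,\dots,k\}$.

**Step 4: random embedding.** Draw $\nu_0,\dots,\nu_L$ independently and uniformly from $\{\pm1\}^N$. Set
$$y_a(\xi)=\frac4N\langle\nu_a,\xi\rangle,\qquad f(\xi)=\frac14\sum_a\tilde\Phi_a(y(\xi))\,\nu_a\in Q.$$
Let $\mathcal E$ be the event that $|\langle\nu_a,\nu_b\rangle|\le\gamma N$ for all $a\ne b$. By Hoeffding's inequality, it fails with probability at most $(L+1)^2\mathrm e^{-\gamma^2N/2}$.

Assume $\mathcal E$, and let $\xi\in Q$ have $k$ indices with $y_a(\xi)\ge\theta/2$. Cauchy-Schwarz, applied to $\xi$ and the sum of these $\nu_a$, gives $k\theta/8\le\sqrt{k+\gamma k^2}$. Thus $k\le1/\gamma$. Property (a) and the chain rule now give (2).

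On $\mathcal E$ we also have $\|y(f(\xi))-\tilde\Phi(y(\xi))\|_\infty\le4\gamma\le\theta/3$. If $|f(\xi)-\xi|\le c_0$, then $\|y(f(\xi))-y(\xi)\|_\infty\le4c_0\le\theta/3$. In that case (3) gives $y_L(\xi)>\theta$.

**Step 5: queries.** Fix the random choices of the algorithm. Consider an auxiliary run whose $k$-th query is answered using
$$f^{(k)}(\xi)=\frac14\sum_{a\le k}\tilde\Phi_a\big(y_0(\xi),\dots,y_{k-1}(\xi),0,\dots,0\big)\nu_a.$$
The $k$-th query $\xi^{(k)}$ of this run depends only on $\nu_0,\dots,\nu_{k-1}$. By Hoeffding's inequality, except with probability $L^2\mathrm e^{-\gamma N}$,
$$y_b(\xi^{(k)})<\theta/2\qquad\text{for all }1\le k\le b\le L.$$
In that case, (a) and (b) show that $f=f^{(k)}$ near $\xi^{(k)}$. By induction the true and auxiliary runs coincide, and no query has $y_L>\theta$.

For large $N$ the two failure probabilities sum to at most $\mathrm e^{-c_0N}$. Outside $\mathcal E$, replace $f$ by the zero map, so that $f$ is always diffuse. ∎

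## C Embedding the problem in a market

### C.1 Consumers from expenditure functions

Group $n=2J$ goods into pairs $k^+,k^-$. Describe a positive price vector by its levels and relative prices:
$$\ell_k=p_{k^+}+p_{k^-},\qquad\xi_k=\frac{p_{k^+}-p_{k^-}}{\ell_k}\in(-1,1).$$

A *type* consists of $\alpha\in\Delta_J$ and a smooth function $\Lambda(\xi,t)$ on $[-1,1]^J\times\mathbb R$. It is *admissible* if, with $0/0=0$,
$$|\partial_t\Lambda|,\,|\partial_t^2\Lambda|\le\tfrac18,\qquad|\partial_k\Lambda|\le\tfrac14\alpha_k,\qquad\nabla_\xi^2\Lambda+\operatorname{diag}\Big(\frac{(\partial_k\Lambda)^2}{\alpha_k}\Big)\preceq0.\tag{4}$$

**Lemma C.1.** For every admissible type and wealth $w>0$, some utility satisfying the assumptions of Section 3.1 has expenditure function
$$e(p,u)=w\exp\big(t+\Lambda(\xi,t)\big)\prod_k(J\ell_k)^{\alpha_k},\qquad t=2\log u.\tag{5}$$
This consumer spends $\alpha_kw$ on pair $k$. Her demand at $q$ is unique, and is determined by $q$, $\alpha$, $w$, $\Lambda(\xi(q),\cdot)$ and $\nabla_\xi\Lambda(\xi(q),\cdot)$.

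*Proof.* Define $e$ by (5), with $e(p,0)=0$. It is homogeneous of degree one in $p$. It is nondecreasing because
$$\frac{\partial\log e}{\partial p_{k^\pm}}=\frac{\alpha_k+(\pm1-\xi_k)\partial_k\Lambda}{\ell_k}\ge0.$$
Along a line in price space, put $r_k=\dot\ell_k/\ell_k$ and $h_k=\dot\xi_k$. Since $\ell_k\xi_k$ is affine, $\ddot\xi_k=-2r_kh_k$. The second derivative of $\log e$ along the line is
$$-\sum_k\alpha_kr_k^2-2\sum_kr_kh_k\,\partial_k\Lambda+h^\top\nabla_\xi^2\Lambda\,h.$$
Maximizing over $r$ and using (4) shows that this is nonpositive. So $e$ is log-concave and homogeneous in $p$, and hence concave.

In $u$, the function $e$ increases from $0$ to $\infty$. It is convex because
$$u^2\partial_u^2e=2e\big[(1+\partial_t\Lambda)(1+2\partial_t\Lambda)+2\partial_t^2\Lambda\big]>0.$$

Define the utility of $x$ as the largest $u\ge0$ such that $\langle p,x\rangle\ge e(p,u)$ for all positive $p$. These constraints define a closed convex set of pairs $(x,u)$. The utility is therefore concave and upper semicontinuous, and so continuous on the orthant (Rockafellar, 1970, Theorem 10.2). It is clearly nondecreasing.

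By concavity and homogeneity, $x=\nabla_pe(p,u)\ge0$ satisfies $\langle p',x\rangle\ge e(p',u)$ for all $p'$, with equality at $p$. Hence $e$ is the expenditure function. The utility is unbounded and concave, so it is locally non-satiated.

Any demand at $q$ is a supergradient of $e(\cdot,u)$ at $q$, where $e(q,u)=w$. It therefore equals $\nabla_pe(q,u)$. The spending claim follows from Euler's identity for pair $k$. ∎

For $s>0$, let $t(\xi,s)$ solve $t+\Lambda(\xi,t)=\log s$. Define
$$G(\xi,s)=\nabla_\xi\Lambda(\xi,t)\big|_{t=t(\xi,s)},\qquad Z(\xi,s)=sG(\xi,s),\qquad Z(\xi,0)=0.$$
We call $Z$ the *response* of the type. When all levels equal $1/J$, the entry $Z_k$ is proportional to the demand for $k^+$ minus the demand for $k^-$, at real income $s$.

### C.2 Consumers who encode the map

Put $c_1=c_0^2/32$ and $A=C_0+1$.

**Lemma C.2.** There is an absolute $\rho\in(0,1)$ with the following property. For every diffuse $f$, there are $4N$ admissible types $(j,\varphi)$ on $N$ pairs such that $\frac14\sum_{j,\varphi}\alpha^{j\varphi}=\mathbf 1$ and, for all $\xi\in Q$ and $s>0$,
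$$\Big|\frac14\sum_{j,\varphi}G^{j\varphi}(\xi,s)-\big(\rho^2f(\xi)-2A\rho\,\xi\big)\Big|\le c_1\rho^2.\tag{6}$$
Their demands at $q$ depend on $f$ only through its value and Jacobian at $\xi(q)$.

*Proof.* For $j\le N$ and $\varphi\in\{0,\frac\pi2,\pi,\frac{3\pi}2\}$, let $\alpha=\frac12\mathbf e_j+\frac1{2N}\mathbf 1$ and
$$\Lambda=\rho\,\Theta-A\rho\sum_k\alpha_k\xi_k^2+\frac{\rho^2}2\xi_jf_j(\xi),\qquad\Theta=\xi_j\cos(t+\varphi)+f_j(\xi)\sin(t+\varphi).$$
All implied constants in this proof are absolute.

By (2), we have $|\partial_k\Lambda|=O(\rho)\alpha_k$, and the $t$-derivatives of $\Lambda$ are $O(\rho)$. Moreover,
$$\pm\nabla^2f_j\preceq2C_0\operatorname{diag}(\alpha),\qquad\nabla^2(\xi_jf_j)\preceq4C_0\operatorname{diag}(\alpha).$$
The matrix in (4) is thus at most $(-2\rho+O(\rho^2))\operatorname{diag}(\alpha)$. So the type is admissible for small $\rho$.

Let $t_0=\log s+A\rho\sum_k\alpha_k\xi_k^2$, which does not depend on $\varphi$. Then $t(\xi,s)=t_0-\rho\Theta(\xi,t_0)+O(\rho^2)$. With an error measured in $\ell_1$,
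$$\nabla_\xi\Theta\big|_{t(\xi,s)}=\big(\nabla_\xi\Theta-\rho\,\Theta\,\nabla_\xi\partial_t\Theta\big)\big|_{t_0}+O(\rho^2).$$
Over the four phases, $\nabla_\xi\Theta$ averages to zero and $\Theta\nabla_\xi\partial_t\Theta$ averages to $\frac12(\xi_j\nabla f_j-f_j\mathbf e_j)$. The last term of $\Lambda$ has gradient $\frac{\rho^2}2(f_j\mathbf e_j+\xi_j\nabla f_j)$. Hence
$$\frac14\sum_\varphi G^{j\varphi}=\rho^2f_j(\xi)\mathbf e_j-2A\rho\operatorname{diag}(\alpha)\xi+O(\rho^3).$$
Summing over $j$ gives an error $O(\rho^3)$ in the norm $|\cdot|$, which proves (6) for small $\rho$. The last claim follows from Lemma C.1. ∎

The term $-2A\rho\xi$ in (6) is the substitution effect that must be cancelled.

### C.3 Consumers who exploit the income law

**Lemma C.3.** Let $H\in\mathscr P\setminus\mathscr C$. There are $\lambda\in(0,1]$ and three admissible types on a single pair, with responses $Z^+,Z^-,Z^\circ$, that satisfy the following. The function $\zeta=\frac12(Z^++Z^-)$ is bounded and Lipschitz in $s$, uniformly in $\xi\in[-1,1]$. Writing $\zeta_H(\xi)=\int\zeta(\xi,s)\,dH(s)$,
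$$Z^\circ(\xi,s)=s\big[\lambda(2A\rho-\rho^2)\xi-\zeta_H(\xi)\big].\tag{7}$$

*Proof.* We first find $b\in C_c^\infty(0,\infty)$ with $\int(b^2)'\,dH<0$. Suppose there is none. Every nonnegative $h\in C_c^\infty(0,\infty)$ is a $C^1$ limit of the squares $\chi^2(h+\tau)$ as $\tau\downarrow0$, where $\chi$ is a cutoff equal to one on the support of $h$. So $\int h'\,dH\ge0$ for all such $h$. This says that $H''\le0$ in the sense of distributions, so $H\in\mathscr C$, a contradiction.

Write $b(s)=s\,a(\log s)$, with $a\in C_c^\infty(\mathbb R)$. Then
$$\varkappa:=-\int s\,(a^2+aa')(\log s)\,dH(s)>0.$$

Take $\Lambda^\pm=\log(1\pm\eta\,\xi\,a(t))$. These satisfy $\partial_\xi^2\Lambda+(\partial_\xi\Lambda)^2=0$, so they are admissible for small $\eta$.

Let $z(y,s)$ be the response formed from $\log(1+ya(t))$, for $y$ near zero. It is smooth and vanishes unless $\log s$ is in the support of $a$. Since $\partial_yt(0,s)=-a(\log s)$,
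$$\partial_yz(0,s)=-s\,(a^2+aa')(\log s).$$
Now $\zeta(\xi,s)=\frac\eta2[z(\eta\xi,s)-z(-\eta\xi,s)]$. So $\zeta$ is bounded and Lipschitz, $\zeta_H(0)=0$, and $\zeta_H'=\eta^2(\varkappa+O(\eta))$ uniformly on $[-1,1]$.

Fix $\eta$ so small that $\vartheta:=\eta^2\varkappa\le\frac18$ and $\frac34\vartheta\le\zeta_H'\le2\vartheta$. Fix $\lambda\in(0,1]$ with $\lambda(2A\rho-\rho^2)\le\vartheta/4$.

The third type is homothetic: $\Lambda^\circ=\psi(\xi)$, where $\psi'$ is the bracket in (7). Then $-2\vartheta\le\psi''\le-\vartheta/2$ and $|\psi'|\le2\vartheta\le\frac14$. Thus $\psi''+(\psi')^2\le-\vartheta/2+4\vartheta^2\le0$, and this type is admissible. ∎

### C.4 The market

Let $\mathscr K$ be as in Theorem 5.2, and assume it is nonempty. For $H\in\mathscr K$, take $\zeta$ and $\lambda$ from Lemma C.3, and let
$$\mathscr U_H=\Big\{F\in\mathscr P:\ \sup_\xi\Big|\int\zeta(\xi,s)\,dF(s)-\zeta_H(\xi)\Big|<c_1\lambda\rho^2\Big\}.$$
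This set is weakly open, because the functions $\zeta(\xi,\cdot)$ are uniformly bounded and Lipschitz. By compactness, finitely many sets $\mathscr U_{H_1},\dots,\mathscr U_{H_B}$ cover $\mathscr K$. Let $\lambda_b$ be the corresponding constants, and put
$$g=\frac{\rho^2c_0^2}{48B}\min_b\lambda_b,\qquad w_0=\frac g8.$$

Given a diffuse $f$ in dimension $N$, the market $\mathcal M_f$ has $J=BN$ pairs, split into $B$ blocks of $N$ pairs. Write $\xi^b\in Q$ for the relative prices in block $b$, and put $\omega_b=(1-w_0)/(J(2+\lambda_b))$. The agents are as follows.

- Block $b$ has the $4N$ agents of Lemma C.2, each with wealth $\lambda_b\omega_b/4$.
- Each pair in block $b$ has the three agents of Lemma C.3 for $H_b$, with wealths $\omega_b/2$, $\omega_b/2$ and $\omega_b$.
- Agent $0$ has wealth $w_0$ and utility $\prod_jx_j^{1/n}$. Her expenditure function is $nu\prod_jp_j^{1/n}$, and we set $\alpha_0=\mathbf 1/J$.

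There are $7J+1\le4n$ agents, and
$$\sum_iw_i\alpha_{ik}=1/J\qquad\text{for every pair }k.\tag{8}$$
By (2) and the formulas above, there is $C_1\ge1$, independent of $N$ and $f$, such that every agent $i\ne0$ satisfies
$$\|\nabla_\xi\Lambda_i\|_1,\quad\|\nabla_\xi\partial_t\Lambda_i\|_1,\quad\sum_{k,l}|\partial_k\partial_l\Lambda_i|\ \le C_1.\tag{9}$$
From now on, implied constants depend only on $\mathscr K$.

**Lemma C.4.** There is $\beta\in(0,1/4)$, depending only on $\mathscr K$, with the following property. Let $X$ be a finitely supported random allocation in $\mathcal M_f$ with positive utilities. Suppose that it is $\beta$-efficient at $p$, with income law $F\in\mathscr K$. Suppose also that some random variable $S>0$ satisfies
$$\sum_iw_i\mathbb E|S_i-S|\le\beta.\tag{10}$$
Then $|f(\xi^b(p))-\xi^b(p)|\le c_0/2$ for some block $b$.

*Proof.* The hypotheses give $|\mathbb ES-1|\le2\beta$ and $\sum_iw_i|\mathbb ES_i-1|\le3\beta$. From (1), $\beta$-efficiency and $\log x\le x-1$, we get
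$$\sum_iw_i\,\mathbb E\Big[S_i\log\frac{e_i(p',u_i(X_i))}{e_i(p,u_i(X_i))}\Big]\le\beta\qquad\text{for all }p'\in\operatorname{int}\Delta_n.\tag{11}$$
We apply this twice.

**Step 1: the price levels are nearly equal.** Let $a\in\Delta_J$ be proportional to $\sum_iw_i\mathbb E[S_i]\alpha_i$. By (8), $\|a-\mathbf 1/J\|_1\le4\beta$. For small $\beta$, agent $0$ ensures that $a_k\ge w_0/(2J)$.

In (11), keep $\xi$ and replace the levels $\ell$ by $a$. This gives $\mathrm{KL}(a\|\ell)\le2\beta$. By Pinsker's inequality,
$$\sum_ka_k\Big|\log\frac{a_k}{\ell_k}\Big|\le\mathrm{KL}(a\|\ell)+\|a-\ell\|_1=O(\sqrt\beta).$$
The lower bound on $a_k$ then gives $\frac1J\sum_k|\log(a_k/\ell_k)|=O(\sqrt\beta)$. It also gives $\frac1J\sum_k|\log(Ja_k)|=O(\beta)$. With $P_i=\prod_k(J\ell_k)^{\alpha_{ik}}$, equation (8) yields
$$\sum_iw_i|\log P_i|\le\frac1J\sum_k|\log(J\ell_k)|=O(\sqrt\beta).\tag{12}$$

**Step 2: the total response of one block.** Choose $b$ with $F\in\mathscr U_{H_b}$. Write $\xi=\xi^b(p)$, $h=f(\xi)-\xi$ and $\lambda=\lambda_b$. Sums over $i\in b$ run over the agents of this block.

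By (5), agent $i$ has $2\log u_i(X_i)=t_i(\xi,S_i/P_i)$. By (4) and (9), $G_i$ is bounded and Lipschitz in $\log s$, in the $\ell_1$ norm. Therefore
$$\big\|S_iG_i(\xi,S_i/P_i)-Z_i(\xi,S)\big\|_1=O\big(|S_i-S|+S|\log P_i|\big).$$
By (10) and (12), the vector $Y=\sum_{i\in b}w_i\mathbb E[S_iG_i(\xi,S_i/P_i)]$ is within $O(\sqrt\beta)$ in $\ell_1$ of $\sum_{i\in b}w_i\mathbb EZ_i(\xi,S)$.

By (6) and (7), with $\zeta$ applied coordinatewise,
$$\frac1{\omega_b}\sum_{i\in b}w_i\mathbb EZ_i(\xi,S)=\mathbb E\zeta(\xi,S)-\mathbb E[S]\,\zeta_{H_b}(\xi)+\mathbb E[S]\,\lambda\rho^2h+r,\qquad|r|\le c_1\lambda\rho^2\,\mathbb ES.$$
By (10), the law of $S$ is within Wasserstein distance $\beta$ of $F\in\mathscr U_{H_b}$. So the right side is within $2c_1\lambda\rho^2+O(\beta)$ of $\lambda\rho^2h$, in the norm $|\cdot|$.

Suppose that $|h|>c_0/2$. We have $\|h\|_\infty\le2$, $\langle h,h\rangle\ge N|h|^2$ and $1/(6B)\le N\omega_b\le1$. Hence
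$$\langle Y,h\rangle\ge N\omega_b\lambda\rho^2\big(|h|^2-4c_1\big)-O(\sqrt\beta)\ge g-O(\sqrt\beta).\tag{13}$$

**Step 3: a contradiction.** Let $\tau=g/(8C_1)$. Obtain $p'$ from $p$ by replacing $\xi^b$ with $(1-\tau)\xi+\tau f(\xi)$, keeping all levels. Then $p'\in\operatorname{int}\Delta_n$ and $p'\ge(1-\tau)p$.

Agent $0$ therefore contributes at least $-2\tau w_0-O(\beta)$ to (11). By Taylor's theorem and (9), block $b$ contributes at least $\tau\langle Y,h\rangle-2C_1\tau^2$. The other blocks contribute zero. With (13),
$$\beta\ge\tau(g-2C_1\tau-2w_0)-O(\sqrt\beta)=\frac{\tau g}2-O(\sqrt\beta).$$
Since $\tau$ and $g$ depend only on $\mathscr K$, this is false for small $\beta$. ∎

## D Proof of the lower bounds

### D.1 Proof of Theorem 5.2

Suppose that a price lottery in $\mathcal M_f$ is $\epsilon$-efficient at $p$, with income law in $\mathscr K$. We show that one of its prices reveals an approximate fixed point of $f$.

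**Efficiency forces a common real income.** For $q\sim\mu$, put
$$r_j=\frac{p_j}{q_j},\qquad\bar r=\frac1n\sum_jr_j,\qquad S=\prod_jr_j^{1/n},\qquad V=\frac1n\sum_j|r_j-S|.$$
Then $S_0=S$ and $\langle p,X_0\rangle=w_0\bar r$. By (1) and $\epsilon$-efficiency,
$$\sum_i\mathbb E\big[\langle p,X_i\rangle-w_iS_i\big]\le\epsilon,\tag{14}$$
and every bracket is nonnegative. In particular, $\mathbb E(\bar r-S)\le\epsilon/w_0$. Inequality (1) also gives $\mathbb E\bar r\le1/w_0$.

The arithmetic-geometric mean inequality gives
$$\frac1n\sum_j(\sqrt{r_j}-\sqrt S)^2\le\bar r-S,\qquad\frac1n\sum_j(\sqrt{r_j}+\sqrt S)^2\le4\bar r.$$
Cauchy-Schwarz now yields $\mathbb EV\le2\sqrt\epsilon/w_0$.

By (8), total spending on any good is at most $1/J=2/n$. Therefore
$$\sum_i|\langle p,X_i\rangle-w_iS|\le\sum_jq_jd_j(q)\,|r_j-S|\le2V.$$
Together with (14), this gives $\sum_iw_i\mathbb E|S_i-S|\le\epsilon+4\sqrt\epsilon/w_0$. For small $\epsilon$ this is at most $\beta$. By Lemma C.4, some block $b$ has $|f(\xi^b(p))-\xi^b(p)|\le c_0/2$.

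**Some posted price has nearly the same relative prices as $p$.** Since $\mathbb ES\ge1/2$, some $q$ in the support of $\mu$ has $V/S\le4\sqrt\epsilon/w_0$. Because $\xi_k=\tanh\big(\frac12\log(p_{k^+}/p_{k^-})\big)$,
$$|\xi_k(p)-\xi_k(q)|\le4\Big(\Big|\frac{r_{k^+}}S-1\Big|+\Big|\frac{r_{k^-}}S-1\Big|\Big).$$
This is trivial if the parenthesis is at least $1/2$, and otherwise follows from $|\log x|\le2|x-1|$ for $x\ge1/2$. Hence $|\xi^b(p)-\xi^b(q)|\le8BV/S=O(\sqrt\epsilon)$.

By (2), $f$ is $C_0$-Lipschitz on $Q$ in $|\cdot|$. For small $\epsilon$ we conclude that
$$|f(\xi^b(q))-\xi^b(q)|\le c_0.$$

**Simulation.** Draw $f$ from Lemma B.1. The wealths do not depend on $f$. All individual demands at a posted price $q$ can be computed by querying $f$ and its Jacobian at $\xi^1(q),\dots,\xi^B(q)$.

Take $c=c_0/(4B)$. For large $n=2BN$, a planner that posts $\mathrm e^{cn}$ prices is simulated with at most $\mathrm e^{c_0N}$ queries. If it succeeds, one query is a $c_0$-approximate fixed point. This has probability at most $\mathrm e^{-c_0N}\le\mathrm e^{-cn}$. By averaging, the same bound holds for some fixed $f$. ∎

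### D.2 Proofs of Corollaries 5.1 and 5.2

We use Khinchine's theorem (Feller, 1971, Section V.9). A law on $[0,\infty)$ has a concave distribution function exactly when it is the law of $UW$, with $W\ge0$ independent of $U$.

For Corollary 5.1, let $F\in\mathscr C$ have mean one. Clip $W$ to $[\tau,1/\tau]$ and rescale it to mean one. As $\tau\to0$, this gives laws that converge to $F$ and are valid inputs to Algorithm 1. So $F$ is attainable. If $F\notin\mathscr C$, apply Theorem 5.2 to a small closed ball around $F$ in $\mathscr P$.

For Corollary 5.2, run Algorithm 1 with the law of $U$ and $\epsilon=\delta$. The income law has $\mathbb E\min(S,S')\ge\frac23(1-\delta)$ and $\mathbb ES\le1$, which proves part 1.

For part 2, note that $\mathbb E\min(S,S')=\int_0^\infty(1-F(s))^2\,ds$. This is continuous on $\mathscr P$, since the integrand is at most $\min(1,s^{-2})$. On $\mathscr C$, Jensen's inequality gives
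$$\mathbb E\min(UW,U'W')\le\mathbb E\min(U,U')=\tfrac23.$$
So Theorem 5.2 applies to $\mathscr K=\{F\in\mathscr P:\int(1-F)^2\ge\frac23+\frac\delta2\}$. This set contains every law in $\mathscr P$ with mean at least $1-\delta/2$ and Gini coefficient at most $\frac13-\delta$.

Finally, the laws in $\mathscr P$ supported on $[\delta,\infty)$ also form a closed set disjoint from $\mathscr C$. ∎

### D.3 Proof of Corollary 5.3

Build $\mathcal M_f$ for the set $\mathscr K$ of laws in $\mathscr P$ supported on $[1/2,\infty)$. Let $(p,x)$ be as in the statement. Agent $0$ forces $p$ to be positive, and approximate clearing gives $\langle p,\mathbf 1\rangle\le1/(1-\epsilon)$.

The allocation $X_i=x_i/(1+\epsilon)$ is feasible and has $u_i(X_i)\ge(1-2\epsilon)v_i(p,w_i)$. Every expenditure function in $\mathcal M_f$ has elasticity at most $3$ in $u$. So at the price $p/\langle p,\mathbf 1\rangle$,
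$$S_i\ge(1-\epsilon)(1-2\epsilon)^3\ge1-7\epsilon.$$
With (1), this gives $\sum_iw_i|S_i-1|\le14\epsilon$.

For small $\epsilon$, Lemma C.4 applies with $S\equiv1$. Thus one of the points $\xi^b(p)$ is a $c_0$-approximate fixed point of $f$. Adding these $B$ queries to the simulation in Section D.1 proves the claim. ∎
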